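# Aggregating Linear Filters for Long-term Forecasting: When the Horizon Adds to the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forecasting of an arbitrary time series $D$ steps ahead under the square loss. The forecaster competes with all linear filters of order $k$, for example with all autoregressive predictors. Replicating a one-step algorithm on $D$ grids gives regret $O(kD\ln T)$. We construct a non-replicated algorithm whose regret on every individual sequence is $\tilde O(\mathcal E\cdot(k+D))$, where $\mathcal E$ is the area under the peak spectrogram of the series. The quantity $\mathcal E$ is at most logarithmic for a bounded trend with a fixed number of seasonal harmonics and any stationary Gaussian noise, with no mixing condition. For series bounded by $1$ with $\mathcal E\le E$, we prove that the minimax regret is $\min\{kD,\,E(k+D)\}$ up to logarithmic factors. The algorithm attains this rate without knowing $E$.

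## 1. Introduction

In the online game of prediction with experts' advice, an algorithm combines the forecasts of $N$ experts at steps $t=1,\dots,T$. The outcomes and the advice may be chosen by an adversary. In long-term forecasting, the forecast of the outcome $\omega_t$ must be issued at step $t-D$.

The algorithm is judged by its regret against a comparator chosen in hindsight. Our comparators are the linear filters of order $k$, that is, the linear combinations of the last $k$ forecasts of every expert. The basic example has one expert, who repeats the last observed outcome. The comparators are then the direct autoregressive predictors
$$\theta^0\omega_{t-D}+\dots+\theta^{k-1}\omega_{t-D-k+1}.$$
For this example, with bounded outcomes and coefficients of bounded norm, the following regret bounds are known:

1. $O(k\ln T)$ for $D=1$ (Vovk, 2001; Azoury and Warmuth, 2001; Singer et al., 2002);
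2. $O(kD\ln T)$ for any $D$, by the reduction of Weinberger and Ordentlich (2002);
3. $O(\min\{kD\ln T,\sqrt{DT}\})$ without replication, up to factors depending on the norms of the data (Qiu et al., 2025).

The reduction in item 2 runs an independent one-step algorithm on each residue class of $t$ modulo $D$. Such *replicated* algorithms are used for multi-step autoregression, for instance by Tsiamis et al. (2024).

Korotin, V'yugin and Burnaev (2018) showed that replication is minimax optimal against the best expert. They also objected that it bases each forecast on a fraction $1/D$ of the data, and they left its optimality for other comparators open. Their lower bound repeats every round $D$ times. For filters this argument loses the factor $k$: on a long constant stretch, all $k$ lagged values coincide.

We determine, up to logarithmic factors, when the product $kD$ is necessary. An adversary can force it by moving the energy of the series from one frequency to another. If the local spectra of the series stay under one curve of small area, the product turns into the sum $k+D$.

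**We prove the following results.**

1. A non-replicated algorithm $AR_D$ has a data-dependent regret bound for arbitrary regressors (Theorem 3).
2. Against linear filters, its regret on every sequence is $\tilde O(\mathcal E N(k+D))$ (Theorem 5). This gives regret $\tilde O(k+D)$ for autoregression on every stationary Gaussian process of unit variance (Corollary 8).
3. The bound is minimax optimal up to logarithmic factors (Theorem 10). Every replicated algorithm can be forced to have regret $kD/2$ on data where $AR_D$ has regret $\tilde O(k+D)$ (Proposition 9).

Multi-step regret has also been studied in stochastic models. Ing (2004) found the asymptotic coefficient of $\ln T$ for a fixed autoregression. Qian and Zheng (2025) proved polylogarithmic regret for linear state-space models, with a factor polynomial in the horizon. Our main bound assumes no model and holds uniformly in $k$, $D$ and $T$.

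The closest algorithm is the delayed and clipped Vovk–Azoury–Warmuth forecaster of Qiu et al. (2025). We replace clipping by a linear correction. The analysis borrows three classical ideas: Rademacher–Menshov dyadic decomposition, separate treatment of frequencies in adaptive filtering (Shynk, 1992), and the low dimension of time- and band-limited signals (Landau and Pollak, 1962).

Section 2 describes the game and defines $\mathcal E$. Section 3 recalls the one-step algorithm. Section 4 presents the long-term algorithm and its regret bounds. Appendix A contains the minimax lower bound.

## 2. Preliminaries

Vectors are bold, and $\|\mathbf v\|_P^2=\mathbf v^*P\mathbf v$ for a positive semidefinite matrix $P$. Intervals consist of integers. We write $\oint f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\alpha)\,d\alpha$ and measure distances between frequencies modulo $2\pi$. The letter $C$ denotes absolute constants.

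For an interval $J$ of length at most $W$ we have
$$\Big|\sum_{t\in J}e^{\mathrm i\alpha t}\Big|\le \Psi_W(\alpha):=\min\{W,\pi/|\alpha|\},\qquad \oint\Psi_W^2\le 2W.\tag{1}$$

### 2.1. A Game of Long-Term Forecasting against Linear Filters

The outcomes are $\omega_t\in\mathbb R$, and the advice for step $t$ is $\boldsymbol\xi_t=(\xi^1_t,\dots,\xi^N_t)\in\mathbb R^N$. We assume $k,D\le T$. An initial history $\boldsymbol\xi_{2-k},\dots,\boldsymbol\xi_0$, possibly zero, is given in advance. We index the rounds by the time being forecast.

---
**Protocol** (forecasting with horizon $D$)

**FOR** $t=1,\dots,T$
1. If $t>D$, the outcome $\omega_{t-D}$ is announced.
2. The advice $\boldsymbol\xi_t$ is announced.
3. The algorithm issues a forecast $\gamma_t\in\mathbb R$ of $\omega_t$.

**ENDFOR**

The remaining outcomes are announced.

---

Let $\mathbf x_t=(\boldsymbol\xi_t,\dots,\boldsymbol\xi_{t-k+1})\in\mathbb R^{Nk}$. The regret against the filter $\boldsymbol\theta\in\mathbb R^{Nk}$ is
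$$R_T(\boldsymbol\theta)=H_T-L_T(\boldsymbol\theta),\qquad H_T=\sum_{t=1}^T(\omega_t-\gamma_t)^2,\qquad L_T(\boldsymbol\theta)=\sum_{t=1}^T(\omega_t-\langle\boldsymbol\theta,\mathbf x_t\rangle)^2.$$
*Autoregression* is the case $N=1$, $\xi_t=\omega_{t-D}$. We put $Y=\max_t|\omega_t|$ and $X=\max_{t,n}|\xi^n_t|$, where $X$ includes the initial history.

### 2.2. The Spectral Envelope

For an interval $J\subset[1,T]$ let $\hat\omega_J(\alpha)=\sum_{t\in J}\omega_te^{-\mathrm i\alpha t}$. The *envelope* of the series is
$$\mathcal E=\max_{1\le W\le D}\ \oint\ \max_{|J|=W}\frac{|\hat\omega_J(\alpha)|^2}{W}.$$
Thus, at each frequency we take the largest value that a local periodogram ever reaches, and then we integrate. Clearly $Y^2\le\mathcal E\le DY^2$.

The next lemma shows that standard time series lie near the lower end of this range. We call a random series *$\sigma^2$-dominated* if there is a measure $\nu$ of mass $\sigma^2>0$ on the circle such that, for all real $c_t$,
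$$\mathbb E\exp\Big(\sum_tc_t\omega_t\Big)\le\exp\Big(\frac12\int\Big|\sum_tc_te^{\mathrm i\beta t}\Big|^2\nu(d\beta)\Big).$$
Every centered stationary Gaussian process of variance $\sigma^2$ has this property, with $\nu$ its spectral measure. So does every linear process $\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ with $\sum_j\psi_j^2=\sigma^2$ and conditionally $1$-sub-Gaussian martingale differences $\varepsilon_t$.

**Lemma 1.**

*(a) $\sqrt{\mathcal E}$ is a norm on sequences.*

*(b) Let $\omega_t=z_t\cos(\beta t+\beta')$, where $|z_t|\le V$ and $z$ has total variation at most $V$ on each interval of length $D$. Then $\mathcal E\le8V^2$.*

*(c) A $\sigma^2$-dominated series satisfies $\mathbb E\exp(\mathcal E/(4\sigma^2))\le\sqrt2\,TD$.*

**Proof.** Part (a) follows from Minkowski's inequality and $\mathcal E\ge Y^2$. For (b), summation by parts gives $|\hat\omega_J(\alpha)|\le V\Psi_W(\alpha-\beta)+V\Psi_W(\alpha+\beta)$, and we apply (1).

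For (c), fix $W$. The real and imaginary parts of $\hat\omega_J(\alpha)$ are sub-Gaussian. Their variance proxies add up to
$$v(\alpha)=\frac12\int\Big(\Big|\sum_{t=1}^We^{\mathrm i(\beta+\alpha)t}\Big|^2+\Big|\sum_{t=1}^We^{\mathrm i(\beta-\alpha)t}\Big|^2\Big)\nu(d\beta).$$
This function does not depend on $J$, and $\oint v=W\sigma^2$.

A real sub-Gaussian variable $Z$ with proxy $v$ satisfies $\mathbb Ee^{Z^2/(4v)}\le\sqrt2$. By convexity, $\mathbb E\exp(|\hat\omega_J|^2/(4v))\le\sqrt2$ as well. Jensen's inequality for the density $v/(W\sigma^2)$ now gives
$$\mathbb E\exp\Big(\oint\max_J\frac{|\hat\omega_J|^2}{4W\sigma^2}\Big)\le\oint\frac v{W\sigma^2}\sum_J\mathbb E\exp\frac{|\hat\omega_J|^2}{4v}\le\sqrt2\,T.$$
It remains to sum over $W\le D$. ∎

With $\beta=0$, part (b) covers bounded trends and level shifts, including an adversarial shift every $D$ steps. By (a), trends, seasonal terms and noise can be added together.

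## 3. Aggregating Algorithm for 1-Step-Ahead Forecasting

Fix $a>0$ and let
$$A_t=aI+\sum_{s=1}^t\mathbf x_s\mathbf x_s^\top,\qquad \mathbf b_t=\sum_{s=1}^t\omega_s\mathbf x_s,\qquad h_t=\mathbf x_t^\top A_t^{-1}\mathbf x_t\in[0,1).$$
We set $\mathbf b_t=0$ for $t\le0$. The aggregating algorithm for regression predicts $u_t=\mathbf x_t^\top A_t^{-1}\mathbf b_{t-1}$. We recall its bound.

**Theorem 2** (Vovk, 2001; Azoury and Warmuth, 2001). *For all $\boldsymbol\theta$,*
$$\sum_t(\omega_t-u_t)^2\le L_T(\boldsymbol\theta)+a\|\boldsymbol\theta\|^2+\sum_t\omega_t^2h_t.$$

**Proof.** Put $\Phi_t=\mathbf b_t^\top A_t^{-1}\mathbf b_t$. The minimum of $L_T(\boldsymbol\theta)+a\|\boldsymbol\theta\|^2$ equals $\sum_t\omega_t^2-\Phi_T$. By the Sherman–Morrison formula,
$$\Phi_t-\Phi_{t-1}=2\omega_tu_t+\omega_t^2h_t-\frac{u_t^2}{1-h_t}\le\omega_t^2-(\omega_t-u_t)^2+\omega_t^2h_t.$$
Sum over $t$. ∎

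## 4. Aggregating Algorithm for Long-Term Forecasting

Subsection 4.1 defines the algorithm and bounds its regret for arbitrary vectors $\mathbf x_t$. Subsection 4.2 uses the fact that $\mathbf x_t$ consists of lagged values. Subsection 4.3 treats random series and compares the algorithm with replication.

### 4.1. General Model

Let $M=\lfloor\log_2D\rfloor+1$. Let $\mathcal D_\ell$ be the partition of the positive integers into the dyadic intervals $((b-1)2^\ell,b2^\ell]$, $b\ge1$. Define
$$c_{ts}=\frac1M\,\#\{0\le\ell<M:\ s\text{ and }t\text{ lie in the same interval of }\mathcal D_\ell\}.$$
Then $c_{tt}=1$, and $c_{ts}=0$ when $|t-s|\ge D$.

---
**Algorithm $AR_D(a)$** (non-replicated aggregation for regression)

**FOR** $t=1,\dots,T$
1. Receive $\omega_{t-D}$ (if $t>D$) and $\boldsymbol\xi_t$. Update $\mathbf b_{t-D}$ and $A_t^{-1}$.
2. Issue the forecast
$$\gamma_t=\frac1{1+h_t}\,\mathbf x_t^\top A_t^{-1}\Big(\mathbf b_{t-D}-\sum_{s<t}c_{ts}\gamma_s\mathbf x_s\Big).$$

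**ENDFOR**

---

Equivalently,
$$\gamma_t=\mathbf x_t^\top A_t^{-1}\Big(\mathbf b_{t-D}-\sum_{s\le t}c_{ts}\gamma_s\mathbf x_s\Big).\tag{2}$$
This is ridge regression on all rounds, in which each unknown outcome $\omega_s$ is replaced by $-c_{ts}\gamma_s$. The minus sign creates a negative term in the regret, which absorbs all terms involving the algorithm's own forecasts. With one running sum per level, a step takes $O(N^2k^2+MNk)$ operations.

For $s,t\le T$ define
$$K_{ts}=\mathbf x_t^\top A_{\max(t,s)}^{-1}\mathbf x_s.$$
Let $P_\tau=A_\tau^{-1}-A_{\tau+1}^{-1}\succeq0$ for $\tau<T$, and let $P_T=A_T^{-1}$. Then $A_t^{-1}=\sum_{\tau=t}^TP_\tau$. Hence, for every $\mathbf v\in\mathbb R^T$ and every interval $J$,
$$|\mathbf v|_J^2:=\sum_{s,t\in J\cap[1,T]}v_tK_{ts}v_s=\sum_{\tau=1}^T\Big\|\sum_{t\in J,\ t\le\tau}v_t\mathbf x_t\Big\|_{P_\tau}^2.\tag{3}$$
In particular, $K$ is positive semidefinite. Define the seminorms
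$$S_\ell(\mathbf v)^2=\sum_{J\in\mathcal D_\ell}|\mathbf v|_J^2,\qquad S(\mathbf v)^2=\sum_{\ell<M}S_\ell(\mathbf v)^2.$$

**Theorem 3.** *For all sequences $\mathbf x_t,\omega_t$ and all $\boldsymbol\theta$, algorithm $AR_D(a)$ satisfies*
$$R_T(\boldsymbol\theta)\le a\|\boldsymbol\theta\|^2+32M\,S(\boldsymbol\omega)^2.$$

**Proof.** Define $T\times T$ matrices by
$$F_{ts}=K_{ts}\,\mathbb 1[0<t-s<D],\qquad G_{ts}=c_{ts}K_{ts}\,\mathbb 1[s\le t].$$
By (2), $\mathbf u-\boldsymbol\gamma=F\boldsymbol\omega+G\boldsymbol\gamma$. Therefore
$$\|\boldsymbol\omega-\boldsymbol\gamma\|^2-\|\boldsymbol\omega-\mathbf u\|^2\le2\langle\boldsymbol\omega-\boldsymbol\gamma,\ F\boldsymbol\omega+G\boldsymbol\gamma\rangle.\tag{4}$$

A *dyadic square* of level $\ell$ and offset $d$ is a set $(J+dW)\times J$ of pairs $(t,s)$, where $J\in\mathcal D_\ell$ and $W=2^\ell$. Since $K\succeq0$, the sum of $v_tK_{ts}v'_s$ over this square has modulus at most $|\mathbf v|_{J+dW}|\mathbf v'|_J$. By Cauchy–Schwarz, these moduli add up to at most $S_\ell(\mathbf v)S_\ell(\mathbf v')$ over all squares of a given level and offset.

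*The matrix $F$.* Partition the band $\{0<t-s<D\}$ into maximal dyadic squares. A square lies in the band exactly when $d\ge1$ and $(d+1)W\le D$. In particular, its level is less than $M$.

The parent square has offset $\lfloor d/2\rfloor$ or $\lceil d/2\rceil$, so it lies in the band whenever $d\ge2$ and $(d+3)W\le D$. A maximal square therefore has $d=1$ or $D/W-3<d\le D/W-1$. This leaves at most three offsets per level, and so
$$|\langle\mathbf v,F\mathbf v'\rangle|\le3\sum_{\ell<M}S_\ell(\mathbf v)S_\ell(\mathbf v')\le3S(\mathbf v)S(\mathbf v').$$

*The matrix $G$.* The pairs $s<t$ with $c_{ts}>0$ are partitioned into squares $J^+\times J^-$. Here $J^-$ and $J^+$ are the left and right halves of a dyadic interval of level less than $M$. These squares have offset $1$, and on each of them $c_{ts}$ is a constant in $[0,1]$. Adding the diagonal, we get
$$|\langle\mathbf v,G\mathbf v'\rangle|\le2S(\mathbf v)S(\mathbf v').$$
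By the definition of $c_{ts}$, we also have
$$2\langle\mathbf v,G\mathbf v\rangle=\frac{S(\mathbf v)^2}M+\sum_th_tv_t^2\ge\frac{S(\mathbf v)^2}M.$$

These three estimates bound the right side of (4) by
$$6S(\boldsymbol\omega)^2+10S(\boldsymbol\omega)S(\boldsymbol\gamma)-\frac{S(\boldsymbol\gamma)^2}M\le(6+25M)S(\boldsymbol\omega)^2.$$
Add the bound of Theorem 2. Since $\sum_t\omega_t^2h_t=S_0(\boldsymbol\omega)^2\le S(\boldsymbol\omega)^2$ and $7+25M\le32M$, the theorem follows. ∎

To use smooth windows later, we need the matrix $A$ to include some rounds beyond the end of each interval. For a dyadic interval $J$ put
$$\rho(J)=\max J+|J|-1,\qquad \mathbf g_J=\sum_{t\in J}\omega_t\mathbf x_t,$$
and let
$$Q_\ell=\sum_{J\in\mathcal D_\ell,\ \rho(J)\le T}\|\mathbf g_J\|^2_{A_{\rho(J)}^{-1}}.$$

**Corollary 4.** *Algorithm $AR_D(a)$ satisfies*
$$R_T(\boldsymbol\theta)\le a\|\boldsymbol\theta\|^2+64M\sum_{\ell<M}\Big(\sum_{\ell'\le\ell}\sqrt{Q_{\ell'}}\Big)^2.$$

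**Proof.** Fix $J\in\mathcal D_\ell$ and $\tau\le T$. Call a dyadic interval $J'\subset J$ *ripe* if $\rho(J')\le\tau$. A singleton $\{t\}$ is ripe exactly when $t\le\tau$. Hence the maximal ripe intervals partition $J\cap[1,\tau]$.

If $J'\ne J$ is maximal, its parent is not ripe, so $\tau-2|J'|<\rho(J')\le\tau$. The values of $\rho$ on the level of $J'$ are spaced $|J'|$ apart. Thus the partition has at most two intervals of each level $\ell'$.

Let $\mathbf g^{\ell'}(J,\tau)$ be the sum of their vectors $\mathbf g_{J'}$. Then
$$\sum_{J\in\mathcal D_\ell}\sum_{\tau=1}^T\|\mathbf g^{\ell'}(J,\tau)\|_{P_\tau}^2\le2\sum_{J'\in\mathcal D_{\ell'}}\ \sum_{\tau=\rho(J')}^T\|\mathbf g_{J'}\|_{P_\tau}^2=2Q_{\ell'}.$$
By (3) and the triangle inequality, $S_\ell(\boldsymbol\omega)\le\sum_{\ell'\le\ell}\sqrt{2Q_{\ell'}}$. Apply Theorem 3. ∎

### 4.2. Case of Linear Filters: the Additive Bound

We now return to $\mathbf x_t=(\boldsymbol\xi_t,\dots,\boldsymbol\xi_{t-k+1})$. Put
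$$\Lambda=3+\ln\big(NT(1+X^2/a)\big).$$

**Theorem 5.** *For all outcomes, all advice and all $\boldsymbol\theta\in\mathbb R^{Nk}$, algorithm $AR_D(a)$ satisfies*
$$R_T(\boldsymbol\theta)\le a\|\boldsymbol\theta\|^2+CN\min\big\{\mathcal E\,(MD+M^4k)\,\Lambda^2,\ \ Y^2MkD\,\Lambda\big\}.$$

The algorithm does not use $\mathcal E$, $X$, $Y$ or $T$. The advice enters the bound only through the logarithm $\Lambda$. To compete with filters of large norm, one can decrease $a$ at a polylogarithmic cost.

The proof treats each frequency as a separate regression problem. On windows of length $W$, that problem has dimension about $N(1+k/W)$ instead of $Nk$. We first construct the window.

**Lemma 6.** *Let $W,r\ge1$ be integers and $p=r+\lfloor64rk/W\rfloor$. There is a sequence $w:\mathbb Z\to[0,1]$, equal to $1$ on $[1,W]$ and to $0$ outside $[2-W,2W-1]$, with the following property. For every integer $s$ there is a polynomial $\Pi_s$ of degree less than $p$ such that*
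$$|w_{s+j}-\Pi_s(j)|\le2We^{-r}\qquad(0\le j<k).$$

**Proof.** Let $q=\lceil W/r\rceil$ and $z=r(q-1)\le W-1$. Obtain $w$ by convolving the indicator of $[1-z,W]$ with $r$ copies of the uniform distribution on $\{0,\dots,q-1\}$. Its values and support are as stated. By (1), its Fourier transform satisfies
$$|\hat w(\beta)|\le2W\min\{1,\pi/(q|\beta|)\}^r.$$

Let $\beta_0=e\pi r/W$, and consider the inversion formula
$$w_{s+j}=\frac1{2\pi}\int_{-\pi}^{\pi}\hat w(\beta)e^{\mathrm i\beta s}e^{\mathrm i\beta j}\,d\beta.$$
Discard the frequencies $|\beta|>\beta_0$, where $|\hat w|\le2We^{-r}$. For the others, replace $e^{\mathrm i\beta j}$ by its Taylor polynomial of degree $p-1$. The result is a polynomial $\Pi_s(j)$.

Since $p\ge64rk/W\ge e^2\beta_0k$, the Taylor remainder is at most
$$\frac{(\beta_0k)^p}{p!}\le\Big(\frac{e\beta_0k}p\Big)^p\le e^{-p}\le e^{-r}.$$
So the integrand changes by at most $2We^{-r}$ at every frequency. ∎

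**Lemma 7.** *For $W=2^\ell\le D$,*
$$Q_\ell\le C\,\mathcal EN(k+W)\Lambda^2\qquad\text{and}\qquad Q_\ell\le Y^2NkW\Lambda.$$

**Proof.** Let $J_b=((b-1)W,bW]$, so that $\rho(J_b)=(b+1)W-1$. Below, $b$ ranges over the indices with $\rho(J_b)\le T$.

We begin with the second bound. By Cauchy–Schwarz,
$$\|\mathbf g_{J_b}\|_{A_{\rho(J_b)}^{-1}}^2\le WY^2\operatorname{tr}\big(A_{bW}^{-1}(A_{bW}-A_{(b-1)W})\big)\le WY^2\ln\frac{\det A_{bW}}{\det A_{(b-1)W}}.$$
The sum telescopes, and $\ln\det(A_T/a)\le Nk\ln(1+TX^2/a)\le Nk\Lambda$.

We turn to the first bound. The term $b=1$ is at most $\sum_{t\in J_1}\omega_t^2\le W\mathcal E$, because $A_{\rho(J_1)}\succeq\sum_{t\in J_1}\mathbf x_t\mathbf x_t^\top$. It remains to treat $b\ge2$.

*Step 1: separating the frequencies.* Take $w$ from Lemma 6 with $r=\lceil3\Lambda\rceil$. For $b\ge2$ define
$$\boldsymbol\varphi_b(\alpha)=\sum_tw_{t-(b-1)W}\,e^{-\mathrm i\alpha t}\,\mathbf x_t,\qquad B_b(\alpha)=aI+\frac13\sum_{b'=2}^b\boldsymbol\varphi_{b'}(\alpha)\boldsymbol\varphi_{b'}(\alpha)^*.$$
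The windows with $2\le b'\le b$ are supported in $[1,\rho(J_b)]$, and each $t$ belongs to at most three of them. By Parseval's identity,
$$\oint B_b\preceq A_{\rho(J_b)},\qquad \mathbf g_{J_b}=\oint\overline{\hat\omega_{J_b}}\,\boldsymbol\varphi_b.$$
Hence, for every real vector $\mathbf v$,
$$2\langle\mathbf v,\mathbf g_{J_b}\rangle-\|\mathbf v\|^2_{A_{\rho(J_b)}}\le\oint\Big(2\operatorname{Re}\big(\overline{\hat\omega_{J_b}}\,\mathbf v^*\boldsymbol\varphi_b\big)-\mathbf v^*B_b\mathbf v\Big)\le\oint|\hat\omega_{J_b}|^2\,\boldsymbol\varphi_b^*B_b^{-1}\boldsymbol\varphi_b.$$
The maximum of the left side over $\mathbf v$ is $\|\mathbf g_{J_b}\|^2_{A_{\rho(J_b)}^{-1}}$. With $B_1=aI$ we also have
$$\frac13\boldsymbol\varphi_b^*B_b^{-1}\boldsymbol\varphi_b=1-\frac{\det B_{b-1}}{\det B_b}\le\ln\frac{\det B_b}{\det B_{b-1}}.$$

Put $Z(\alpha)=\frac1{3a}\sum_{b\ge2}\boldsymbol\varphi_b\boldsymbol\varphi_b^*$. Summing over $b$ gives
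$$Q_\ell\le W\mathcal E+3\oint\max_b|\hat\omega_{J_b}|^2\,\ln\det(I+Z)\le W\mathcal E\Big(1+3\sup_\alpha\ln\det(I+Z(\alpha))\Big).\tag{5}$$

*Step 2: the dimension at one frequency.* Fix $\alpha$. The coordinate of $\boldsymbol\varphi_b(\alpha)$ for expert $n$ and lag $j$ equals
$$e^{-\mathrm i\alpha j}\sum_s\xi_s^n\,e^{-\mathrm i\alpha s}\,w_{s-(b-1)W+j}.$$
At most $3W+k\le4T$ values of $s$ contribute for some $j\in[0,k)$.

Let $U$ be the space of vectors with coordinates $e^{-\mathrm i\alpha j}\Pi^n(j)$, where $\Pi^1,\dots,\Pi^N$ are polynomials of degree less than $p$. This space does not depend on $b$, and $\dim U\le Np$. Applying Lemma 6 to each contributing $s$, we obtain
$$\operatorname{dist}(\boldsymbol\varphi_b,U)^2\le Nk\,(4TX\cdot2We^{-r})^2\le64NT^5X^2e^{-2r}.$$
Also $\|\boldsymbol\varphi_b\|^2\le Nk(3WX)^2\le9NT^3X^2$. There are at most $T$ indices $b$, so the choice of $r$ gives
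$$\frac1{3a}\sum_b\operatorname{dist}(\boldsymbol\varphi_b,U)^2\le1,\qquad\ln(1+\operatorname{tr}Z)\le4\Lambda.$$

Apply Hadamard's inequality in an orthonormal basis that begins with a basis of $U$. The diagonal entries of $Z$ outside $U$ add up to at most $1$. Therefore
$$\ln\det(I+Z)\le4Np\Lambda+1\le CN(1+k/W)\Lambda^2.$$
Substituting this into (5) proves the first bound. ∎

**Proof of Theorem 5.** Suppose that $Q_\ell\le q_0+q_12^\ell$ for all $\ell<M$. Then
$$\sum_{\ell'\le\ell}\sqrt{Q_{\ell'}}\le M\sqrt{q_0}+4\sqrt{q_12^\ell}.$$
Since $\sum_{\ell<M}2^\ell\le2D$, Corollary 4 gives
$$R_T(\boldsymbol\theta)\le a\|\boldsymbol\theta\|^2+C(M^4q_0+MDq_1).$$
By Lemma 7, we may take $(q_0,q_1)=C\mathcal EN\Lambda^2\cdot(k,1)$ or $(q_0,q_1)=(0,\,Y^2Nk\Lambda)$. ∎

One may also run the algorithm on the errors of any baseline forecast and add the baseline back. Then $\mathcal E$ is the envelope of those errors. For an integrated series, a natural baseline is $\omega_{t-D}$.

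### 4.3. Stationary Series: Non-Replicated versus Replicated Algorithms

**Corollary 8.** *Let the outcomes be $\sigma^2$-dominated. Let the advice be arbitrary, possibly dependent on the outcomes, with $\mathbb E(\xi_t^n)^2\le s^2$. Put $\bar\Lambda=3+\ln(NT(1+s^2/a))$. Then*
$$\mathbb E\sup_{\boldsymbol\theta}\big[R_T(\boldsymbol\theta)-a\|\boldsymbol\theta\|^2\big]\le C\sigma^2N(MD+M^4k)\,\bar\Lambda^3.$$

**Proof.** Lemma 1(c) gives $(\mathbb E\,\mathcal E^2)^{1/2}\le C\sigma^2\bar\Lambda$. The function $\ln^4$ is concave on $[e^3,\infty)$, and $\mathbb EX^2\le2NTs^2$. Hence $\mathbb E\Lambda^4\le(2\bar\Lambda)^4$. Apply Cauchy–Schwarz to Theorem 5. ∎

The corollary also bounds the error of a single forecast. Consider autoregression on a stationary $\sigma^2$-dominated process $(\omega_t)_{t\in\mathbb Z}$, with $a=\sigma^2/\kappa^2$ and $\kappa\ge1$. The forecast $\gamma_t$ is a function of the latest $t+k-1$ observations. Apply these $T$ functions to the same latest observations and average the results. By stationarity and convexity, the mean squared error is at most $\mathbb EH_T/T$, which is at most
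$$\min_{\|\boldsymbol\theta\|\le\kappa}\mathbb E(\omega_1-\langle\boldsymbol\theta,\mathbf x_1\rangle)^2+C\sigma^2\,\frac{(MD+M^4k)\ln^3(2T\kappa)}T.$$
Thus $\tilde O((k+D)/\epsilon)$ observations suffice for excess error $\epsilon\sigma^2$. The process may have long memory or a singular spectrum, and it need not be autoregressive.

Replication cannot achieve the bound of Corollary 8. Call an algorithm *replicated* if $\gamma_t$ depends only on the advice, on internal randomness, and on the outcomes $\omega_{t-D},\omega_{t-2D},\dots$

**Proposition 9.** *Let $N=1$, $k\le D$ and $T\ge kD$. Let the $\xi_t$ be independent standard Gaussian variables, let $\boldsymbol\theta\sim\mathcal N(0,I/k)$ be independent of them, and let $\omega_t=\langle\boldsymbol\theta,\mathbf x_t\rangle$. Every replicated algorithm has $\mathbb ER_T(\boldsymbol\theta)\ge kD/2$, whereas $AR_D(1)$ has*
$$\mathbb ER_T(\boldsymbol\theta)\le C(MD+M^4k)\ln^3(2T).$$

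**Proof.** Given $\boldsymbol\theta$, the outcomes are stationary Gaussian with variance $\|\boldsymbol\theta\|^2$. Since $\mathbb E\|\boldsymbol\theta\|^2=1$, the upper bound follows from Corollary 8.

For the lower bound, note that $L_T(\boldsymbol\theta)=0$. Since $k\le D$, the vectors $\mathbf x_t$ on one residue class modulo $D$ are independent standard Gaussian vectors. Let $t$ be the $j$-th point of its class, with $j\le k$.

Given all the advice and the earlier outcomes of this class, the variance of $\omega_t$ is $1/k$ times the squared distance from $\mathbf x_t$ to the span of its $j-1$ predecessors. The mean of this variance is $(k-j+1)/k$. Summing over $j\le k$ and over the $D$ classes gives $\mathbb EH_T\ge D(k+1)/2$. ∎

## 5. Conclusion

Against linear filters, the cost of a long horizon is governed by the spectral envelope of the series. For a small envelope, a single learner that uses every observed outcome has regret $\tilde O(k+D)$, while replication can be worse by a factor of nearly $\min\{k,D\}$. When the envelope of a bounded series reaches $\min\{k,D\}$, no algorithm avoids the product $kD$.

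The upper and lower bounds match only up to logarithmic factors, and we have not determined the correct powers. The proof relies on the square loss. Whether a similar bound holds for other exponentially concave losses remains open.

## References

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

C.-K. Ing. Selecting optimal multistep predictors for autoregressive processes of unknown order. *Annals of Statistics*, 32, 2004.

A. Korotin, V. V'yugin and E. Burnaev. Aggregating strategies for long-term forecasting. arXiv:1803.06727, 2018.

H. Landau and H. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell System Technical Journal*, 41, 1962.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Qian and Y. Zheng. Logarithmic regret and polynomial scaling in online multi-step-ahead prediction. Preprint, 2025.

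H. Qiu, E. Esposito and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. *ICML*, 2025. arXiv:2506.07595.

J. Shynk. Frequency-domain and multirate adaptive filtering. *IEEE Signal Processing Magazine*, 9, 1992.

A. Singer, S. Kozat and M. Feder. Universal linear least squares prediction: upper and lower bounds. *IEEE Transactions on Information Theory*, 48, 2002.

A. Tsiamis, A. Karapetyan, Y. Li, E. Balta and J. Lygeros. Predictive linear online tracking for unknown targets. arXiv:2402.10036, 2024.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.

## Appendix A. Optimality of the Regret Bound

For $E\ge1$, consider the games with $X\le1$, $Y\le1$ and $\mathcal E\le E$, and the filters with $\|\boldsymbol\theta\|_\infty\le1$. By Theorem 5, algorithm $AR_D(1)$ has regret $\tilde O(N\min\{kD,E(k+D)\})$ on this class. We prove the matching lower bound.

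**Theorem 10.** *Let $E\ge1$ and $T\ge18NkD$. For every algorithm, possibly randomized, there is a game in this class with*
$$\mathbb E\max_{\|\boldsymbol\theta\|_\infty\le1}R_T(\boldsymbol\theta)\ge2^{-14}\,N\min\{kD,\,E(k+D)\}.$$
*For $N=1$ the game is an autoregression.*

We use Bonami's lemma (O'Donnell, 2014, Chapter 9): a real polynomial $f$ of degree at most $d$ in independent uniform signs satisfies
$$(\mathbb E|f|^4)^{1/2}\le3^d\,\mathbb E|f|^2.$$
The same holds for complex $f$, by the triangle inequality applied to $(\operatorname{Re}f)^2+(\operatorname{Im}f)^2$.

**Proof.** *The series.* First let $N=1$ and $\xi_t=\omega_{t-D}$, with $\omega_t=0$ for $t\le0$. Put
$$m=\min\{k,D\},\qquad q=2\lceil k/D\rceil+2,\qquad\alpha_i=2\pi i/m\quad(0\le i<m).$$
Consider the $2m$ patterns $(\cos\alpha_it)_{t=0}^{D-1}$ and $(\sin\alpha_it)_{t=0}^{D-1}$. Cut time into blocks of length $D$. Write each pattern on $q$ consecutive blocks, and multiply every block by its own independent uniform sign. Finish with $q$ zero blocks.

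We call this sequence a *phase*. Its length is $(2m+1)qD\le18kD$, and it ends with at least $D+k$ zeros. All later outcomes are zero.

An interval of length $W\le D$ meets at most two blocks. The set of frequencies $\alpha_i$ is symmetric, so
$$|\hat\omega_J(\alpha)|\le2\max_i\Psi_W(\alpha-\alpha_i).$$
By (1), $\mathcal E\le8m$ for every choice of signs.

*The algorithm's loss.* The forecast $\gamma_t$ is independent of the sign of the block containing $t$. Hence $\mathbb EH_T\ge\mathbb E\sum_t\omega_t^2$. Put $\mathbf g=\sum_t\omega_t\mathbf x_t$. For any $\boldsymbol\theta$ depending on the signs,
$$\mathbb ER_T(\boldsymbol\theta)\ge\mathbb E\Big[2\langle\boldsymbol\theta,\mathbf g\rangle-\sum_t\langle\boldsymbol\theta,\mathbf x_t\rangle^2\Big].\tag{6}$$

*The linear term.* For a pattern $v$, extended by zeros, let $\Gamma_v(z)=\sum_tv_tv_{t-z}$. The two patterns of frequency $\alpha_i$ satisfy
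$$\Gamma_{\cos}(z)+\Gamma_{\sin}(z)=(D-|z|)_+\cos\alpha_iz.\tag{7}$$

The coordinate $g^j=\sum_t\omega_t\omega_{t-D-j}$ is a linear combination of products of two distinct signs. Write $D+j=dD+z$ with $|z|\le D/2$ and $1\le d\le q/2$. Each pattern $v$ has at least $q/2$ pairs of blocks at distance $d$. The product of the signs of such a pair has coefficient $\Gamma_v(z)$.

Products for different pairs are orthonormal, and $\sum_i\cos^2\alpha_iz\ge m/2$. By (7),
$$\mathbb E(g^j)^2\ge\frac q2\sum_i\frac12\Big(\frac D2\Big)^2\cos^2\alpha_iz\ge\frac{qmD^2}{32}.\tag{8}$$

*The quadratic term.* Let $\hat\omega$ and $\hat g$ be the Fourier transforms of the whole series and of $(g^0,\dots,g^{k-1})$. Let $f(\alpha)=\mathbb E|\hat\omega(\alpha)|^2$. By (7), the $z$-th Fourier coefficient of $f$ is
$$q(D-|z|)_+\sum_i\cos\alpha_iz.$$
It equals $qmD$ for $z=0$. It vanishes for $0<|z|<k$, because then either $m\nmid z$ or $|z|\ge D$. Therefore $\oint|\hat g|^2f=qmD\|\mathbf g\|^2$.

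By Parseval's identity, Cauchy–Schwarz, and Bonami's lemma with degrees $2$ and $1$,
$$\mathbb E\sum_t\langle\mathbf g,\mathbf x_t\rangle^2=\oint\mathbb E\big[|\hat g|^2|\hat\omega|^2\big]\le27\oint f\,\mathbb E|\hat g|^2=27\,qmD\,\mathbb E\|\mathbf g\|^2.$$

Take $\boldsymbol\theta=\mathbf g/(27qmD)$. Since $|g^j|\le\sum_t\omega_t^2=qmD$, we have $\|\boldsymbol\theta\|_\infty\le1$. From (6) and (8),
$$\mathbb ER_T(\boldsymbol\theta)\ge\frac{\mathbb E\|\mathbf g\|^2}{27qmD}\ge\frac{kD}{864}.$$

*Several experts.* Play $N$ independent phases in succession. Let $\xi_t^n=\omega_{t-D}$ when $t-D$ lies in phase $n$, and let $\xi_t^n=0$ otherwise. Because of the final zeros, the coordinates of $\mathbf x_t$ that belong to expert $n$ vanish outside phase $n$. The filter can thus be chosen separately in each phase, and the expected regret is at least $NkD/864$. All phases use the same frequencies, so still $\mathcal E\le8m$.

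*Scaling.* Multiply the outcomes and the advice by $\min\{1,E/(8m)\}^{1/2}$, and keep the same $\boldsymbol\theta$. Now $\mathcal E\le E$, and the expected regret is at least
$$\frac{NkD}{864}\min\Big\{1,\frac E{8m}\Big\}\ge\frac N{16\cdot864}\min\{kD,\,E(k+D)\}.$$
Some choice of signs attains at least this average, and $16\cdot864<2^{14}$. ∎
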